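# A Short Proof of the Covering-Number Bounds for Heuristic-Based POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A good heuristic confines a POMDP planner to a small part of the belief space. Zhang, Hsu and Lee (2014) made this precise: the optimal value can be approximated in time linear in the horizon and quadratic in the *covering number* of the space reachable under the heuristics. We give a simpler, self-contained proof, which treats their two cases together. The planner repeats a single greedy step, and one inequality shows that this step either certifies the value of a belief or moves to another belief of the search space. No pruning rule is needed and no error recurrence is solved. The search spaces, horizon, covering radius and time bound are those of the original theorems. When both upper and lower bounds are given, the error improves from $2\epsilon$ to $\epsilon$.

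## 1. Introduction

Planners for partially observable Markov decision processes (POMDPs) search a tree of beliefs that grows exponentially with the horizon. Two devices reduce the work: nearby beliefs can share a value, and bounds on the optimal value can rule out branches. Hsu et al. (2007) analyzed the first device through the covering number of the reachable beliefs. Zhang et al. (2014) combined the two, and showed that only the beliefs not ruled out by the bounds need to be covered. Their main result has two forms, one for an upper bound alone and one for upper and lower bounds together.

The difficulty is that the reduced search space is defined in terms of the optimal value function $V^*$. The planner must stay inside this space without knowing $V^*$. The original proof sorts the actions and prunes them with a threshold that contains a closed-form bound on the planner's own error. The pruning rule, the error analysis and the confinement of the search therefore depend on one another, and they are worked out again for the second form.

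Our planner stores only upper bounds. It scores an action by a Bellman backup if all of the action's children are already known, and by the heuristic otherwise. The best-scoring action $a^*$ at a belief $b$, with score $q(a^*)$, then satisfies

$$Q^*(b,a^*)\le V^*(b)\le q(a^*).$$

If the score is a backup, this says that it estimates $V^*(b)$ at least as well as it estimates $Q^*(b,a^*)$, so we may store it. If the score is the heuristic, this says that $a^*$ is allowed in the reduced space, so we may descend to an unknown child. It only remains to count the stored beliefs. Section 4 gives the proof, and Section 5 shows that the same step supports trial-based search and produces a policy.

## 2. Preliminaries

We consider a POMDP with finite sets $S$, $A$ and $Z$ of states, actions and observations, rewards $R(s,a)$, and discount factor $\gamma\in(0,1)$. Put

$$R_{\max}=\max_{s,a}|R(s,a)|,\qquad \lambda=\frac{R_{\max}}{1-\gamma}.$$

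A *belief* is a distribution on $S$, and $\|\cdot\|$ is the $L^1$ norm. After action $a$ at belief $b$, observation $z$ has probability $Pr(z|b,a)$ and leads to the posterior $\tau(b,a,z)$. The posteriors with $Pr(z|b,a)>0$ are the *$a$-children* of $b$. For a function $W$ defined on these children, the *backup* is

$$(HW)(b,a)=\sum_s b(s)R(s,a)+\gamma\sum_{z:\,Pr(z|b,a)>0} Pr(z|b,a)\,W(\tau(b,a,z)).$$

A *policy* $\pi$ chooses each action from the past actions and observations. Let $\alpha_\pi(s)\in[-\lambda,\lambda]$ be its expected discounted reward from state $s$. Its value at $b$ is $V^\pi(b)=\alpha_\pi\cdot b$, and the optimal value is $V^*(b)=\sup_\pi V^\pi(b)$. The only result we use without proof is the Bellman equation (see Kaelbling et al., 1998):

$$V^*(b)=\max_a Q^*(b,a),\qquad\text{where } Q^*=HV^*.$$

The heuristics are given functions $V^L_f$, $V^U_g$ and $Q^U_g$ with

$$V^L_f\le V^*\le V^U_g,\qquad Q^*\le Q^U_g.$$

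We assume nothing else about them, and write $\mathrm{gap}(b)=V^U_g(b)-V^L_f(b)$.

**Definition 1.** *The covering number $\mathcal C_B(\delta)$ of a set $B$ of beliefs is the least number of closed balls of radius $\delta$, centered at arbitrary beliefs, whose union contains $B$.*

Passing to a subset of $B$ cannot increase this number.

We measure time as Zhang et al. (2014) do. Arithmetic operations and evaluations of the heuristics have unit cost, and the theorem statements treat $|S|$, $|A|$ and $|Z|$ as constants. The proof gives the dependence on these three quantities explicitly.

## 3. Related Work

Hsu et al. (2007) bounded the cost of planning by a depth-first search that keeps a separated set of beliefs at each level and reuses values through the Lipschitz property of $V^*$. We keep this device. Our two lemmas are standard facts that they also use, and we include their proofs.

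The closest work is Zhang et al. (2014), to whom the search spaces and Theorems 1 and 2 are due. Their estimates can err in either direction. They obtain an upper bound by adding an explicit error term, and stop scanning the sorted actions when the heuristic falls below it. They must then verify the error term by induction, show that the skipped actions are harmless, and show that the searched actions are allowed. Their second theorem needs a new recurrence and a new threshold. (That recurrence replaces a maximum by a sum, and as printed it unrolls to a term $h\epsilon$ where $\epsilon$ is claimed. Keeping the maximum repairs it.)

Later, Zhang et al. (2016) extended the theory to other metrics and to inadmissible heuristics. We know that paper only from its abstract, so our comparison is with the 2014 proof, which is the simplest earlier one we know. Grover and Dimitrakakis (2021) let the covering radius grow with depth, for a search that expands all actions.

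Our step combines familiar ideas. Following the largest upper bound goes back to A\* (Hart et al., 1968) and interval estimation (Kaelbling, 1993). The analysis of HSVI (Smith & Simmons, 2004) contains the tolerance $\epsilon/\gamma^d$ and the observation that a node is finished once the children of its greedy action are. Horák et al. (2017) and Buffet et al. (2020) add Lipschitz balls to prove that HSVI terminates in games. The division into known and unknown states comes from $E^3$ and R-max (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002). Kakade et al. (2003) use it in metric spaces, and Strehl et al. (2009) score unknown actions by an admissible heuristic. Our contribution is to show that one step of this kind replaces the pruning analysis in both theorems.

## 4. Complexity of Planning with Heuristics

Fix an initial belief $b_0$ and $\epsilon>0$. We assume $\epsilon<\lambda$, since otherwise $0$ is already within $\epsilon$ of $V^*(b_0)$. We use the horizon and radius of Zhang et al. (2014), with the horizon rounded up to an integer:

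$$h=\left\lceil\log_\gamma\frac{(1-\gamma)\epsilon}{2R_{\max}}\right\rceil,\qquad \delta=\frac{(1-\gamma)^2\epsilon}{2\gamma R_{\max}}.$$

They enter the proof only through

$$2\lambda\le\frac{\epsilon}{\gamma^h},\qquad \epsilon+2\lambda\delta=\frac{\epsilon}{\gamma}.\tag{1}$$

Call a path $b_0,b_1,\dots,b_d$ *optimistic* if each $b_{i+1}$ is an $a_i$-child of $b_i$ for an action $a_i$ with $Q^U_g(b_i,a_i)\ge V^*(b_i)$. Let $\mathcal R^U_g(b_0)$ be the set of endpoints of optimistic paths, and let $\mathcal C^U_g$ denote its covering number.

**Theorem 1.** *Given $Q^U_g$, a number within $\epsilon$ of $V^*(b_0)$ can be computed in time $O\big(h\cdot\mathcal C^U_g(\delta/2)^2\big)$.*

A lower bound reduces the space further. Call an optimistic path *live* if $\mathrm{gap}(b_i)>\epsilon/\gamma^i$ for all $0\le i\le d$. Let $\mathcal R^{g,U}_{f,L}(b_0)$ be the set of endpoints of live paths, and let $\mathcal C^{g,U}_{f,L}$ denote its covering number. We impose the gap condition on the endpoint too. Omitting it would enlarge the set and weaken the next theorem.

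**Theorem 2.** *Given $V^L_f$, $V^U_g$ and $Q^U_g$, a number within $\epsilon$ of $V^*(b_0)$ can be computed in time $O\big(h\cdot\mathcal C^{g,U}_{f,L}(\delta/2)^2\big)$, or in constant time if the space is empty.*

The original statement of Theorem 2 has error $2\epsilon$. With error $\epsilon$ it contains Theorem 1, so we prove it first. We need two elementary lemmas.

**Lemma 1.** *Every $V^\pi$ is $\lambda$-Lipschitz, and so is $V^*$.*

*Proof.* We have $|\alpha_\pi\cdot(b-b')|\le\lambda\|b-b'\|$, and taking a supremum preserves the Lipschitz constant. □

**Lemma 2.** *If the points of $P\subseteq B$ are pairwise more than $\delta$ apart, then $|P|\le\mathcal C_B(\delta/2)$.*

*Proof.* A ball of radius $\delta/2$ contains at most one point of $P$. □

*Proof of Theorem 2.* Replace $V^U_g$ by $\min(V^U_g,\lambda)$ and $V^L_f$ by $\max(V^L_f,-\lambda)$. These are still valid bounds, and the search space can only shrink. Now $\mathrm{gap}\le2\lambda$, so by (1) every live path ends at a level $d<h$.

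For each level $d$ we keep a set $P_d$ of beliefs, initially empty, with a stored value $v_d(p)$ for each $p\in P_d$. A belief $c$ is *known at level $d$*, with estimate $U_d(c)$, in either of two cases:

- **(K1)** $\mathrm{gap}(c)\le\epsilon/\gamma^d$. Then $U_d(c)=V^U_g(c)$.
- **(K2)** (K1) fails, but $\|c-p\|\le\delta$ for some $p\in P_d$. Then $U_d(c)=v_d(p)+\lambda\delta$ for the first such $p$.

The algorithm keeps a stack of beliefs. The level of an entry is the number of entries below it.

> **Algorithm 1**
>
> 1. If $\mathrm{gap}(b_0)\le\epsilon$, return $V^U_g(b_0)$. Otherwise start the stack with $b_0$.
> 2. While the stack is nonempty, perform the following *step* at its top entry $b$, of level $d$. Choose an action $a^*$ that maximizes
> $$q(a)=\begin{cases}(HU_{d+1})(b,a)&\text{if all $a$-children of $b$ are known at level $d+1$,}\\ Q^U_g(b,a)&\text{otherwise.}\end{cases}$$
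>    - **Descend.** If some $a^*$-child of $b$ is unknown at level $d+1$, push one such child.
>    - **Store.** Otherwise add $b$ to $P_d$ with $v_d(b)=q(a^*)$, and pop $b$.
> 3. Return $v_0(b_0)-\epsilon$.

A value returned in Line 1 has error at most $\epsilon$, so assume that the loop is reached. We claim that two statements hold throughout:

- **(I)** The stack, when nonempty, is a live path.
- **(II)** $0\le v_d(p)-V^*(p)\le\epsilon/\gamma^d+\epsilon$ for every $d$ and every $p\in P_d$.

Both hold at the start. Suppose that they hold before a step at $b$, of level $d$. Every $c$ known at level $d+1$ satisfies

$$0\le U_{d+1}(c)-V^*(c)\le\frac{\epsilon}{\gamma^{d+1}}+\epsilon+2\lambda\delta=\frac1\gamma\Big(\frac{\epsilon}{\gamma^d}+\epsilon\Big).\tag{2}$$

In case (K1) the inequalities follow from $V^L_f\le V^*\le V^U_g$. In case (K2) they follow from (II) and Lemma 1. The equality is (1). A backup averages these errors and multiplies them by $\gamma$, so every action scored by a backup has

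$$0\le q(a)-Q^*(b,a)\le\frac{\epsilon}{\gamma^d}+\epsilon.\tag{3}$$

The other actions also have $q(a)\ge Q^*(b,a)$, because $Q^U_g\ge Q^*$. Since $a^*$ maximizes $q$, the Bellman equation gives

$$Q^*(b,a^*)\le V^*(b)\le q(a^*).\tag{4}$$

If the step descends, then $q(a^*)=Q^U_g(b,a^*)$, so by (4) the extended path is optimistic. The pushed child fails (K1), so the path is live. If the step stores, then (3) and (4) give (II) for the new entry, and any prefix of a live path is live. This proves the claim. At level $0$, (II) reads $0\le v_0(b_0)-V^*(b_0)\le2\epsilon$, so the value in Line 3 has error at most $\epsilon$.

It remains to count steps. Let $N=\mathcal C^{g,U}_{f,L}(\delta/2)$. A belief is unknown when it enters the stack at level $d$, and $P_d$ does not change until that belief leaves. Hence the points of $P_d$ are pairwise more than $\delta$ apart. They lie in $\mathcal R^{g,U}_{f,L}(b_0)$ by (I), so $|P_d|\le N$ by Lemma 2. Thus at most $hN$ steps store. The stack has height at most $h$, so the loop ends. Every pushed belief has then been stored, so there are at most $2hN$ steps in all.

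A step computes at most $|A||Z|$ children, each in time $O(|S|^2)$, and compares each with at most $N$ stored beliefs. The total time is

$$O\big(hN\,|A||Z|\,(|S|^2+|S|N)\big),$$

which is $O(hN^2)$ for fixed $|S|$, $|A|$ and $|Z|$. □

*Proof of Theorem 1.* Apply Theorem 2 with the given $Q^U_g$ and the constant bounds $V^L_f=-\lambda$ and $V^U_g=\lambda$. Live paths are optimistic, so $\mathcal C^{g,U}_{f,L}(\delta/2)\le\mathcal C^U_g(\delta/2)$. □

The explicit running time is that of Zhang et al. (2014) without their term for sorting the actions.

## 5. Trial-Based Search

Practical planners restart from the root after each descent, and they return a policy. This section shows that the step of Algorithm 1 supports both features. It is not needed for Theorems 1 and 2.

### 5.1. Overview

In the *trial-based variant*, whenever a belief is stored at a level $d>0$, the stack is cut back to $b_0$. A *trial* is a run of descents followed by one store. Any rule may be used to choose among the unknown children, for example one that favors children far from $P_{d+1}$.

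Such a preference is the idea behind the PGVI algorithm of Zhang et al. (2014). They state that PGVI finds a $2\epsilon$-optimal policy within $h^2\mathcal C^{g,U}_{f,L}(\delta/2)|A||Z|$ point-based updates. The next theorem is the counterpart for our variant. It makes no claim about PGVI itself, which represents its bounds differently.

### 5.2. Convergence

To output a policy we need the lower bound to be *achievable*: for each belief $c$ we are given a policy $\pi_c$ with $V^{\pi_c}(c)\ge V^L_f(c)$. This holds for the constant bound $-\lambda$, and for the usual bound obtained from policies that repeat a single action.

**Theorem 3.** *If $V^L_f$ is achievable, the trial-based variant finds a policy $\pi$ with $V^*(b_0)-V^\pi(b_0)\le2\epsilon$ in at most $h^2\,\mathcal C^{g,U}_{f,L}(\delta/2)$ steps.*

*Proof.* Raising $V^L_f$ to $-\lambda$ where it is smaller preserves achievability, because every policy has value at least $-\lambda$. If Line 1 returns, take $\pi=\pi_{b_0}$. Otherwise, the proofs of (I), (II) and $|P_d|\le N$ apply unchanged, since cutting the stack leaves a prefix of it. There are therefore at most $hN$ trials, each of at most $h$ steps.

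With each $p\in P_d$ we also store a policy $\sigma_d(p)$, and we maintain

$$v_d(p)-V^{\sigma_d(p)}(p)\le\frac{\epsilon}{\gamma^d}+\epsilon.\tag{5}$$

Suppose that $b$ is being stored at level $d$. Give each $a^*$-child $c$ the policy $\sigma_c=\pi_c$ in case (K1), and $\sigma_c=\sigma_{d+1}(p)$ in case (K2), where $p$ is the point that defines $U_{d+1}(c)$. Achievability in the first case, and (5) with Lemma 1 in the second, show that $U_{d+1}(c)-V^{\sigma_c}(c)$ is at most the right side of (2).

Let $\sigma_d(b)$ play $a^*$ and then, on observation $z$, follow the policy of the child $\tau(b,a^*,z)$. After an observation with $Pr(z|b,a^*)=0$, let it repeat a fixed action. This policy is recorded as one action and $|Z|$ pointers. Its value at $b$ is the backup of the values $V^{\sigma_c}(c)$, so averaging as in (3) gives (5) for $b$.

At the root, (II) and (5) give $V^*(b_0)\le v_0(b_0)\le V^{\sigma_0(b_0)}(b_0)+2\epsilon$. □

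## 6. Conclusion

Both covering-number bounds of Zhang et al. (2014) follow from one greedy step on upper bounds. Inequality (4) makes each stored value accurate and keeps each descent inside the search space, and a packing count bounds the number of steps. The argument retains the original parameters, halves the error in the case of two bounds, and also gives a trial-based planner that returns a $2\epsilon$-optimal policy.
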